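\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{claim}[theorem]{Claim}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde O}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\operatorname{vol}}

\title{Distributed Random Walks and the Birthday Bound on Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Passing a token samples the endpoint of an $\ell$-step random walk in $\ell$ rounds with $\ell$ messages. Earlier distributed algorithms that use fewer rounds start short walks at every node, and so send $\Omega(m)$ messages in a network with $n$ nodes and $m$ edges. Das Sarma, Nanongkai, Pandurangan and Tetali asked for a fast algorithm with fewer messages. We show that, up to factors polynomial in $\ell$ and $\log n$, the worst-case price of a polynomial speedup is $\sqrt m$ messages.

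For every connected simple undirected graph and every integer $1\le\sigma\le\ell^{1/5}$, we give a ${\cal CONGEST}$ algorithm that samples the endpoint in $\tO(\ell/\sigma)$ rounds with high probability, using $\tO(\sqrt m\,\ell\,\sigma^{16})$ messages in expectation. Its total variation error is $1/\mathrm{poly}(n)$, and the nodes are assumed to know $n$, $m$, $\ell$ and $\sigma$.

Conversely, let $C\log n\le\ell\le\sqrt n/C$ for a large constant $C$. Every algorithm that takes $T\le\ell/C$ rounds and has error at most $1/4$ sends $\Omega\bigl(\sqrt{m\ell/(T+\log n)}\bigr)$ messages on some graph of maximum degree three and logarithmic diameter. This holds even with unbounded messages, shared randomness and knowledge of the neighbors' identities.

Thus, for $\ell=n^{o(1)}$, the worst-case message complexity is $m^{1/2+o(1)}$ for every round bound between $\ell^{4/5}\operatorname{polylog} n$ and $\ell/C$.
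\end{abstract}

\section{Introduction}

Random walks are a standard way to sample nodes in a network, and they are used for search, load balancing and the maintenance of overlays. Much of their appeal comes from their low cost: a walk of length $\ell$ sends $\ell$ messages and leaves the rest of the network undisturbed. Their weakness is that the $\ell$ steps are taken one after another.

Das Sarma, Nanongkai, Pandurangan and Tetali~\cite{DNPT} showed that the endpoint can be sampled in $\tO(\sqrt{\ell D})$ rounds, where $D$ is the diameter. Their algorithm prepares short walks from all nodes in parallel and stitches a few of them together. It sends $\tO(m\sqrt{\ell D}+n\sqrt{\ell/D})$ messages, so even a short walk involves the entire network. They left open the problem of being efficient in rounds with fewer messages.

In this paper we determine, for a single walk, how the number of messages must depend on the number of edges. We prove that saving a large constant factor in rounds already costs $\Omega(\sqrt m)$ messages. We also give an algorithm that saves a polynomial factor in rounds with $\sqrt m\cdot\mathrm{poly}(\ell,\log n)$ messages. To our knowledge it is the first algorithm for arbitrary networks that takes $o(\ell)$ rounds and, for walks that are not too long, sends $o(m)$ messages.

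\subsection{Distributed Computing}

The network is a connected, simple, undirected and unweighted graph $G=(V,E)$. Nodes have distinct IDs of $O(\log n)$ bits and know the IDs of their neighbors. They all wake up in round~1 and communicate in synchronous rounds. In the ${\cal CONGEST}$ model~\cite{Peleg}, an edge carries one message of $O(\log n)$ bits in each direction per round. Local computation, including random sampling, is free. We measure both the number of rounds and the total number of messages, and we charge an output as one message. There is no free preprocessing.

\subsection{Problem}

\paragraph{Single Random Walk} One node $s$ is told that it is the source. The task, called 1-RW-DoS in~\cite{DNPT}, is to have the endpoint of a simple random walk of length $\ell$ from $s$ output the ID of $s$.

The \emph{outcome} of a run is $v$ if $v$ is the only node that produces an output and this output is the ID of $s$. Otherwise the outcome is failure. An algorithm has \emph{error} $\delta$ if the distribution of its outcome is within total variation distance $\delta$ of that of the endpoint.

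\subsection{Motivation}

For the minimum spanning tree problem, one algorithm is nearly optimal in rounds and in messages at once, in the model where neighbors' IDs are unknown~\cite{PRS}. It is natural to hope for a random walk algorithm that likewise combines $\tO(\sqrt{\ell D})$ rounds with $\tO(\ell)$ messages. There is also a natural argument for the opposite extreme. To save time, later parts of the walk must be prepared before anyone knows where the walk will be, so it seems that they must be prepared everywhere. Our results show that neither expectation is correct.

\medskip\noindent\textbf{Notation:} We write $d(v)$ for the degree of $v$ and $\vol(S)=\sum_{v\in S}d(v)$. The walk is $X_0,X_1,\dots$, its transition matrix is $P$, and $p_u(x,y)=P^u(x,y)$. Reversibility says that $d(x)p_u(x,y)=d(y)p_u(y,x)$. We put $L=\lceil\ln n\rceil$ and $a^+=\max\{a,0\}$. The notation $\tO$ hides powers of $\log n$.

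\subsection{Our Results}

\paragraph{A Fast Algorithm with Few Messages} Our main result speeds up the walk by a chosen factor $\sigma$, up to logarithms.

\begin{theorem}\label{thm:upper}
Fix an integer $c\ge1$. Suppose that all nodes know $n$, $m$, $\ell$ and an integer $1\le\sigma\le\ell^{1/5}$. There is a ${\cal CONGEST}$ algorithm for Single Random Walk that, on every connected simple undirected graph, has error $n^{-c}$, finishes in $\tO(\ell/\sigma)$ rounds with probability at least $1-n^{-c}$, and sends $\tO(\sqrt m\,\ell\,\sigma^{16})$ messages in expectation.
\end{theorem}

The largest $\sigma$ gives $\tO(\ell^{4/5})$ rounds and $\tO(\sqrt m\,\ell^{21/5})$ messages. If $\ell\le m^{1/2-\Omega(1)}$, taking $\sigma$ to be a small power of $\ell$ gives $\tO(\ell^{1-\Omega(1)})$ rounds and $m^{1-\Omega(1)}$ messages. We have not optimized the exponent $16$.

The algorithm rests on two ideas. First, a few random \emph{hubs} send out families of short walks, with family sizes drawn from a particular heavy-tailed law. The hubs that the token notices \emph{twice} then form a Poisson process whose intensity is proportional to the distribution we want to sample. Second, the token reaches the chosen hub without retracing a walk and without a spanning tree. It uses the hub's family to estimate an electrical potential, and it follows the current upstream.

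\paragraph{A Lower Bound} The factor $\sqrt m$ is necessary.

\begin{theorem}\label{thm:lower}
There are constants $c_0,C_0>0$ such that the following holds for every sufficiently large multiple $n$ of $16$ and every $\ell\le c_0\sqrt n$. Consider the connected simple graphs with $n$ nodes, $m=9n/8$ edges, maximum degree $3$ and diameter at most $C_0\log n$. If on all these graphs an algorithm for Single Random Walk stops after $T$ rounds, has error $1/4$, and sends at most $M$ messages in expectation, then
\[(T+\log n)\Bigl(1+\frac{M^2}{m}\Bigr)\ge c_0\,\ell .\]
This holds even if messages have unbounded size and the nodes share randomness.
\end{theorem}

In particular, when $\ell\le c_0\sqrt n$ exceeds a suitable power of $\log n$, the round bound $\tO(\sqrt{\ell D})$ requires $\tilde\Omega(\sqrt m\,\ell^{1/4})$ messages. The two theorems together give the following threshold.

\begin{corollary}
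There is a constant $C$ such that, if $\ell=n^{o(1)}$ and $\ell^{4/5}\log^C n\le T\le\ell/C$, then $m^{1/2+o(1)}$ expected messages suffice to solve Single Random Walk in $T$ rounds with error $1/4$, and $\Omega(\sqrt m)$ are necessary on graphs of maximum degree $3$. Here the nodes know $n$, $m$ and $\ell$.
\end{corollary}

\paragraph{Remarks} The upper and lower bounds differ by a polynomial in $\ell$. On networks of small diameter our algorithm uses more rounds than that of~\cite{DNPT}. It produces only the endpoint, and it has a small error, whereas the algorithm of~\cite{DNPT} is exact.

\subsection{Related Work}

Stitching short walks goes back to the streaming algorithm of Das Sarma, Gollapudi and Panigrahy~\cite{DGP}. From~\cite{DNPT} we take the two-phase structure, the device of sending only counts for walks with a common origin, and the use of a bound on repeated visits. Nanongkai, Das Sarma and Pandurangan~\cite{NDP} prove a lower bound on rounds, using a multigraph construction. The closest work on messages is by Das Sarma, Molla and Pandurangan~\cite{DMP}. They obtain $O(\ell+D)$ messages per walk, amortized over a long sequence of walks whose sources are drawn in proportion to degree. Their algorithm still prepares walks at every node. The parallel algorithms of~\cite{LMOS,KLNT} work in a model with all-to-all communication.

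Square-root thresholds caused by collisions are familiar from property testing~\cite{GR}, local access to random walks~\cite{BPR}, and leader election~\cite{KPPRT,GRS}. Our lower bound uses two random halves that look alike locally, as in~\cite{GR}. The additional work is to tolerate many collisions, and to handle nodes that start acting because of the IDs they see around them.

Several tools in the algorithm are known. Combining a local exploration from one node with walks from another is the bidirectional method of Lofgren, Banerjee and Goel~\cite{LBG}. Our exploration routine solves the $\ell_1$-regularized PageRank problem of~\cite{FRSCM}. Accelerated local algorithms for this problem were studied recently in~\cite{FM,CWY,Zhou}. In particular, margin arguments appear in~\cite{FM}, and gradually lowering the regularization appears in~\cite{Zhou}. We need a bound on rounds and can afford more work, so we prove a crude version directly. The expansion in Chebyshev polynomials is due to Carne~\cite{Carne}. The identity behind our family sizes is Haldane's estimator for inverse sampling~\cite{Haldane}. Random paths that follow a current are a standard tool in the theory of electrical networks~\cite{LP}.

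\section{Algorithm for Single Random Walk}\label{sec:alg}

\begin{observation}\label{obs}
We may assume that $\sigma\ge2$, that $\ell\le m^2$, and that $n$ exceeds any given constant.
\end{observation}

For $\sigma=1$ we pass the token naively. In the other two cases the source collects the graph and samples the endpoint itself, in $O(m)$ rounds with $O(m^2)$ messages. From now on, all parameters therefore lie between $n^{-O(1)}$ and $n^{O(1)}$. They are
\begin{gather*}
t=\sigma^2,\qquad \lambda=\sigma^4,\qquad \gamma=1-\frac1\lambda,\qquad
\eta=\frac1{\sigma^2\max\{\sqrt m,\sigma^{16}\}},\\
\rho=3L\sigma^5\eta,\qquad \epsilon=\frac1{8\sigma^3L^2},\qquad
\kappa=\frac{36\lambda\sigma^2L}{\epsilon^2}=\tO(\sigma^{12}).
\end{gather*}
We will advance the walk by at least $\lambda$ steps at a time, usually in $\tO(\lambda/\sigma)$ rounds.

A \emph{discounted walk} stops with probability $1/\lambda$ before each step. Define the potential
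\[g_x(y)=\sum_{u\ge0}\gamma^u\,\frac{p_u(x,y)}{d(y)} .\]
A discounted walk from $x$ ends at $y$ with probability $d(y)g_x(y)/\lambda$. We have
\begin{equation}\label{eq:green}
g_x(y)=g_y(x),\qquad \sum_y d(y)g_x(y)=\lambda,\qquad g_x(y)=\gamma\,(Pg_x)(y)\ \text{ for }y\ne x .
\end{equation}
Since $\lambda\ge16$, we have $\gamma^{-\lambda}\le3$, and hence
\begin{equation}\label{eq:dom}
p_u(x,y)\le 3^{\lceil u/\lambda\rceil}\,d(y)\,g_x(y).
\end{equation}

\paragraph{Local exploration} For a set $Y$ of at most $\sigma+1$ nodes, the deterministic routine {\sc Explore}$(Y)$ finds in $\tO(t)$ rounds a set $S=S(Y)$ of small volume such that
\begin{equation}\label{eq:flat}
g_y(z)\le\eta\qquad\text{for all }y\in Y,\ z\notin S .
\end{equation}
Let $\bar S(Y)$ consist of $Y$, $S$ and the neighbors of $S$. Let $\tau\ge0$ be the first time at which the walk is outside $S$, and put
\[H^Y_y(z)=\E_y\bigl[\gamma^\tau\,\one\{\tau<\infty,\ X_\tau=z\}\bigr].\]
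We write $H_x$ for $H_x^{\{x\}}$. By~\eqref{eq:flat},
\begin{equation}\label{eq:H}
H^Y_y(z)\le\eta\,d(z)\qquad\text{for all }y\in Y,\ z\in V .
\end{equation}
The routine is described in Section~\ref{sec:local}. It also computes when and where the walk leaves $S$.

\paragraph{A first attempt} Suppose that the token is at $x$ and we run {\sc Explore}$(\{x\})$. If the walk stays in $S$ for $\lambda$ steps, we can sample its position and move the token there in $\tO(t)$ rounds. If it leaves, then by~\eqref{eq:flat} its exit point is spread over a volume of about $1/\eta$. So if about $\eta m$ short walks were started beforehand at random nodes, some of them end at possible exit points. By reversibility, we can continue our walk by following one of them backwards. Taking $\eta$ near $1/\sqrt m$ balances the two costs.

This does not yet save time, because following a walk of length $\lambda$ backwards takes $\lambda$ rounds. The algorithm of~\cite{DNPT} moves its token along a BFS tree, which we cannot afford to build.

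\paragraph{Hubs} We let each starting point $h$ send out enough additional walks that the token can estimate $g_h$ wherever it goes. The number needed is roughly $\eta/g_h(x)$. It depends on the graph and on $x$, and $h$ does not know it. We therefore use all family sizes at once, with size about $B$ occurring with probability about $1/B$. Every scale then costs the same number of messages. If the token notices two walks from one family, that family is likely to be large enough.

Algorithm~\ref{alg:main} gives the details. We call one pass through its loop a \emph{stitch}. A node may host several hubs, and each hub has its own name.

\begin{algorithm}[t]
\caption{\sc Sparse-Random-Walk$(s,\ell)$}\label{alg:main}
\textbf{Phase 1: Send out families of short walks.} In each of $\lfloor\ell/\lambda\rfloor$ independent batches, every node $h$ creates a Poisson number of hubs with mean $\rho\,d(h)$. Each hub draws an integer \emph{size} $B\ge2$ with $\Pr[B\ge j]=1/(j-1)$. It starts $B$ walks of length $\lambda$, called \emph{coupons}, and $\kappa B$ discounted walks, called \emph{beacons}. All these choices are independent.

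\smallskip
\textbf{Phase 2: Stitch.} The token carries the ID of $s$ and a counter $\ell'=0$, and starts at $s$.
\begin{algorithmic}[1]
\WHILE{$\ell'\le\ell-2\lambda$}
\STATE Let $x$ hold the token. Run {\sc Explore}$(\{x\})$.
\STATE\label{line:sample} Sample $(u,y)$ from the law of $(\min\{\tau,\lambda\},X_{\min\{\tau,\lambda\}})$ for a walk from $x$.
\IF{$y\in S$}
\STATE Move the token to $y$ and add $\lambda$ to $\ell'$.
\ELSE
\STATE Let $\nu_u(z)=\Pr_x[\tau=u,\,X_u=z]$ and $\bar\nu=\max\{\Pr_x[\tau=u],\sigma^{-5}\}$.
\STATE\label{line:mark} Take an unused batch. Each node $z$ marks each coupon of this batch that ended at $z$, independently with probability $\chi(z)=L\,\nu_u(z)/(\rho\,\bar\nu\,d(z))$.
\STATE\label{line:report} Report to $x$ the hubs with at least two marked coupons. Call them \emph{visible}.
\STATE\label{line:naive} If no hub is visible, move the token to $y$ and walk naively for $\lambda$ steps.
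\STATE\label{line:hub} Otherwise select a visible hub uniformly and move the token to it by {\sc Climb}. If {\sc Climb} gives up, return the token to $x$ and retrace a marked coupon of that hub.
\STATE Add $u+\lambda$ to $\ell'$.
\ENDIF
\ENDWHILE
\STATE Walk naively for $\ell-\ell'$ steps. The holder of the token outputs the ID of $s$.
\end{algorithmic}
\end{algorithm}

\paragraph{Climbing to the hub} Let the selected hub be at $h$, and let its $W=\kappa B$ beacons end at $Z_1,\dots,Z_W$. We estimate $g_h$ on a set $Y$ by
\begin{equation}\label{eq:est}
\hat g^Y(y)=\frac\lambda W\sum_{i=1}^W\frac{H^Y_y(Z_i)}{d(Z_i)},\qquad y\in Y .
\end{equation}
The token tries to move from $x$ to $y$ with probability proportional to $p_t(x,y)(g_h(y)-g_h(x))^+$. This follows, upstream, the current that $h$ injects into the $t$-step chain. We will see that about $\sqrt{\lambda/t}=\sigma$ such moves suffice, whereas the walk itself makes $\lambda/t$.

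The moves are sampled with \emph{forward scouts}, which are ordinary $t$-step walks. These miss the current if it arrives through a few nodes of very high potential, as happens in an expander. \emph{Backward scouts}, which retrace beacons, find such nodes. See Algorithm~\ref{alg:climb}, where $C_1$ is a sufficiently large constant depending on $c$.

\begin{algorithm}[t]
\caption{\sc Climb}\label{alg:climb}
\begin{algorithmic}[1]
\FOR{$I=C_1\sigma L^2$ iterations}
\STATE Let $x$ hold the token. Run {\sc Explore}$(\{x\})$. If $h\in\bar S(\{x\})$, deliver the token and stop.
\STATE Launch $\sigma$ independent scouts, each forward or backward with probability $1/2$. A forward scout walks $t$ steps from $x$. A backward scout picks beacon $i$ with probability proportional to $H_x(Z_i)/d(Z_i)$, goes to $Z_i$, and retraces the beacon's last $t$ steps (all of them if there are fewer). Let the scouts end at $y_1,\dots,y_\sigma$.
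\STATE Run {\sc Explore}$(Y)$ for $Y=\{x,y_1,\dots,y_\sigma\}$. If $h\in\bar S(Y)$, deliver the token and stop.
\STATE The scouts bring their estimates back to $x$. Let $r_j=\hat g^Y(y_j)/\hat g^Y(x)$.
\STATE\label{line:accept} Independently accept scout $j$ with probability $\min\{1,(r_j-1)^+/3\}$ if it is forward, and $\min\{1,(2r_j-3)^+\}$ if it is backward.
\STATE If any scout is accepted, move the token to $y_j$ for the smallest accepted $j$.
\ENDFOR
\STATE Give up. (Also give up if a denominator above is zero or a scout fails to return.)
\end{algorithmic}
\end{algorithm}

\section{Analysis of {\sc Sparse-Random-Walk}}

The analysis has four parts. We state a lemma for each, deduce Theorem~\ref{thm:upper}, and then prove the lemmas. The first concerns the local computations.

\begin{lemma}\label{lem:local}
Let $Y$ be a set of at most $\sigma+1$ nodes that start in the same round. {\sc Explore}$(Y)$ deterministically finds a set $S$ satisfying~\eqref{eq:flat} with $\vol(S)=\tO(\sigma^{15}/\eta)$, and a forest of depth $\tO(t)$ that is rooted at $Y$ and spans $\bar S(Y)$. The following can then be computed with additive error $n^{-C}$, for any constant $C$.
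\begin{enumerate}
\item[(a)] If $Y=\{x\}$, each $z\in\bar S(Y)$ learns $\Pr_x[\tau>\lambda,X_\lambda=z]$, $H_x(z)$, and $\nu_u(z)$ for all $u\le\lambda$.
\item[(b)] If each $z\in\bar S(Y)\setminus S$ holds a value $f(z)\in[0,\lambda]$, each $y\in Y$ learns $\sum_zH^Y_y(z)f(z)$.
\end{enumerate}
All of this takes $\tO(t)$ rounds and $\tO(\sigma^{17}/\eta)$ messages.
\end{lemma}

The implementation rounds probabilities, and on rare occasions discards walks or reports. By the \emph{ideal run} we mean Algorithm~\ref{alg:main} as written, with exact probabilities in lines~\ref{line:sample} and~\ref{line:mark} and nothing discarded in Phase~1 or line~\ref{line:report}. The routine {\sc Climb} has no effect on the outcome, since the token reaches the selected hub in any case.

\begin{lemma}\label{lem:correct}
The outcome of the ideal run has distribution $p_\ell(s,\cdot)$. Given the earlier stitches, a stitch from $x$ has probability $O(1/\sigma)$ of walking naively in line~\ref{line:naive} or of selecting a hub whose location $h$ and size $B$ satisfy $B\,g_h(x)<\eta/(3\sigma)$.
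\end{lemma}

The third part bounds the cost of Phase~1. Let $B_{\max}=n^{c+9}$.

\begin{lemma}\label{lem:phase1}
Phase~1 can be implemented in a fixed number $\tO(\ell/\sigma)$ of rounds with $\tO(\sqrt m\,\ell\,\sigma^{15})$ expected messages, so that any walk can later be retraced at one step per round. With probability at least $1-n^{-c-1}$, all sizes are at most $B_{\max}$, there are $n^{O(1)}$ walks, all have length $O(\lambda L)$, and none is discarded.
\end{lemma}

The last part shows that climbing is faster than retracing.

\begin{lemma}[Climbing Lemma]\label{lem:climb}
{\sc Climb} always takes $\tO(\sigma^3)$ rounds and $\tO(\sigma^{18}/\eta)$ messages. Suppose that it starts at $x_0$, and that the hub has location $h$ and size $B\le B_{\max}$ with $B\,g_h(x_0)\ge\eta/(3\sigma)$. Then it gives up with probability $O(1/\sigma)$, over the hub's beacons and its own random choices.
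\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first implement a stitch. Line~\ref{line:sample} adds up the probabilities of Lemma~\ref{lem:local}(a) along the tree and then descends at random. A broadcast and a convergecast give $\bar\nu$. We show in~\eqref{eq:intensity} that $\sum_h\rho\,d(h)q(h)\le L$, where $q(h)$ is the probability that a coupon from $h$ is marked. Also
\begin{equation}\label{eq:meanB}
\E[B\,\one\{B\le B_{\max}\}]=\sum_{j=2}^{B_{\max}}\frac1{j-1}=O(L).
\end{equation}
So the number of hubs of size at most $B_{\max}$ with any marked coupon is Poisson with mean $O(L^2)$. We run line~\ref{line:report} level by level. A node forwards at most two reports per hub and $O(L^2)$ reports in all. With a large enough constant, no report is lost in any stitch, except with probability $n^{-c-1}$.

The denominators in lines~\ref{line:sample} and~\ref{line:mark} are at least $n^{-O(1)}$, and there are $n^{O(1)}$ coupons. With a large enough $C$ in Lemma~\ref{lem:local}, rounding therefore changes none of these random choices, except with probability $n^{-c-1}$. By Lemma~\ref{lem:phase1}, the implementation agrees with the ideal run except with probability $3n^{-c-1}$. Lemma~\ref{lem:correct} gives the error bound.

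Call a stitch \emph{slow} if it walks naively or retraces a coupon. A stitch takes $\tO(\sigma^3)$ rounds, and $\lambda$ more if it is slow. The beacons of the selected hub are independent of its selection, given its location and size. So in the ideal run each stitch is slow with probability $O(1/\sigma)$ given the earlier ones, by Lemmas~\ref{lem:correct}--\ref{lem:climb}. There are at most $\ell/\lambda$ stitches. By a Chernoff bound, only $O(\ell/(\lambda\sigma)+L)$ are slow, except with probability $n^{-c-1}$. Phase~2 thus takes
\[\tO\Bigl(\frac\ell\lambda\,\sigma^3+\frac\ell\sigma+\lambda\Bigr)=\tO(\ell/\sigma)\]
rounds, where we used $\sigma^5\le\ell$.

Phase~2 always sends $\tO((\ell/\lambda)\sigma^{18}/\eta+\ell)$ messages. If $\sqrt m\ge\sigma^{16}$, this is $\tO(\sqrt m\,\ell\,\sigma^{16})$. Otherwise we use that a round carries at most $2m$ messages, while a naive or retraced step costs one. This gives $\tO(m\ell/\sigma+\ell)=\tO(\sqrt m\,\ell\,\sigma^{15})$. Adding Lemma~\ref{lem:phase1} completes the proof.
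\end{proof}

\subsection{Local Exploration (Proof of Lemma~\ref{lem:local})}\label{sec:local}

We use the following consequence of a result of Schmidt, Le Roux and Bach.

\begin{proposition}[{\cite[Proposition 4]{SLB}}]\label{prop:slb}
Let $F$ be $\alpha$-strongly convex with a $2$-Lipschitz gradient on a Euclidean space, and let $F^*$ be its minimum over a closed convex set $K$. Put $\beta=(1-\sqrt{\alpha/2})/(1+\sqrt{\alpha/2})$. Starting from $\bar f^0=f^0\in K$, let $f^{i+1}$ be the projection onto $K$ of $\bar f^i-\frac12(\nabla F(\bar f^i)+e_i)$, and let $\bar f^{i+1}=f^{i+1}+\beta(f^{i+1}-f^i)$. Then
\[F(f^i)-F^*\le4\bigl(1-\sqrt{\alpha/2}\bigr)^i\bigl(F(f^0)-F^*\bigr)+\frac{4i^2}{\alpha}\max_j\|e_j\|^2 .\]
\end{proposition}

We work with the inner product $\langle f,f'\rangle=\sum_vd(v)f(v)f'(v)$, for which $P$ is a self-adjoint contraction. Let $k=|Y|$, $b(v)=\one\{v\in Y\}/d(v)$, and $R(f)=b-(I-\gamma P)f$, where in this subsection $I$ is the identity. For $\theta>0$ let $f_\theta$ minimize
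\[F_\theta(f)=\tfrac12\langle f,(I-\gamma P)f\rangle-\langle b,f\rangle+\theta\langle\one,f\rangle\]
over $f\ge0$. The gradient is $\theta\one-R(f)$, and Proposition~\ref{prop:slb} applies with $\alpha=1/\lambda$.

By optimality, $R(f_\theta)\le\theta$, with equality wherever $f_\theta>0$. Where $f_\theta=0$ we have $R(f_\theta)=b+\gamma Pf_\theta\ge0$. Moreover $\langle\one,R(f)\rangle=k-\langle\one,f\rangle/\lambda$. Hence
\begin{equation}\label{eq:kkt}
0\le R(f_\theta)\le\theta,\qquad\langle\one,R(f_\theta)\rangle\le k,\qquad\langle\one,f_\theta\rangle\le k\lambda .
\end{equation}
It follows that
\begin{equation}\label{eq:upperg}
\sum_{y\in Y}g_y=(I-\gamma P)^{-1}b=f_\theta+(I-\gamma P)^{-1}R(f_\theta)\le f_\theta+\lambda\theta .
\end{equation}

\paragraph{The routine} We have $f_1=0$, since $b\le1$. Run stages $\theta=\frac12,\frac14,\dots$, ending with the first $\theta\le\eta/(4\lambda)$. Each stage starts from the result of the previous one and performs $O(tL)$ iterations of Proposition~\ref{prop:slb}, namely
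\[f^{i+1}=\bigl(\bar f^i+\tfrac12R(\bar f^i)-\tfrac\theta2\bigr)^+ .\]
Values are rounded down to multiples of a sufficiently small $n^{-O(1)}$, which we regard as the error $e_i$. In each iteration, only nodes with a nonzero value send it to their neighbors. A node outside $Y$ that has heard nothing has value zero. Let $S$ be the set of nodes that ever have a nonzero value. Each node of $\bar S(Y)\setminus Y$ takes as its parent a neighbor from which it first heard. The number of rounds and the depth of this forest are $\tO(t)$.

\paragraph{Accuracy} We claim that every stage ends within $\delta=\eta^2/(8\lambda)$ of its optimal value. Suppose that $f^0\ge0$ is within $\delta$ of optimal for $F_{2\theta}$. Since $\theta\ge\eta/(8\lambda)\ge\delta$,
\[F_\theta(f^0)-F_\theta(f_\theta)=F_{2\theta}(f^0)-F_{2\theta}(f_\theta)+\theta\langle\one,f_\theta-f^0\rangle\le\delta+\theta k\lambda\le2\theta k\lambda .\]
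As $\sqrt\lambda=t$, Proposition~\ref{prop:slb} shows that the gap is $O(\theta k\lambda)$ throughout the stage and at most $\delta$ at its end. By strong convexity, $\|f^i-f_\theta\|^2$ and $\|\bar f^i-f_\theta\|^2$ are $O(\theta k\lambda^2)$ throughout. In particular all values fit in $O(\log n)$ bits. The final vector is within $\sqrt{2\lambda\delta}=\eta/2$ of $f_\theta$ at every node. So~\eqref{eq:upperg} gives~\eqref{eq:flat}.

\paragraph{Volume} We have
\[\bar f^i+\tfrac12R(\bar f^i)=f_\theta+\tfrac12R(f_\theta)+\tfrac12(I+\gamma P)(\bar f^i-f_\theta).\]
By~\eqref{eq:kkt}, the nodes with $R(f_\theta)\ge\theta/2$ have volume at most $2k/\theta$. At any other node $f_\theta$ vanishes, so $f^{i+1}$ can be positive there only if the last term exceeds $\theta/4$. Such nodes have volume at most $16\|\bar f^i-f_\theta\|^2/\theta^2=O(k\lambda^2/\theta)$. Each iterate therefore has support of volume $O(k\lambda^3/\eta)=O(\sigma^{13}/\eta)$. Summing over the iterations bounds both $\vol(S)$ and the number of messages by $\tO(\sigma^{15}/\eta)$.

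\paragraph{Parts (a) and (b)} A starting node outside $S$ has $\tau=0$, and there is nothing to compute. Otherwise let $P_S$ be the restriction of $P$ to $S\times S$, again a self-adjoint contraction. Then
\[\Pr_x[\tau>u,X_u=v]=\frac{d(v)}{d(x)}\,(P_S^u\one_x)(v),\qquad
\sum_zH_y^Y(z)f(z)=\sum_{u\ge0}\gamma^{u+1}(P_S^uf')(y),\]
where $f'(v)=\sum_{z\notin S}P(v,z)f(z)$. A node $z\notin S$ obtains $\nu_{u+1}(z)$ from the first quantity at its neighbors in $S$, and $H_x(z)=\sum_u\gamma^u\nu_u(z)$. The discounted sums can be cut at $u=O(\lambda L)$. It therefore suffices to approximate $P_S^uf''$ for one given vector $f''$ and all $u=O(\lambda L)$.

Let $T_j$ be the Chebyshev polynomials and let $\Sigma_u$ be a sum of $u$ independent random signs. Then $\xi^u=\E\,T_{|\Sigma_u|}(\xi)$~\cite{Carne}, and $|T_j|\le1$ on $[-1,1]$. By Hoeffding's inequality, keeping only the indices $j=O(tL)$ changes $P_S^u$ by at most any desired $n^{-O(1)}$ in norm. The nodes of $S$ compute $T_j(P_S)f''$ by the recurrence $T_{j+1}(\xi)=2\xi T_j(\xi)-T_{j-1}(\xi)$, sending each value to all their neighbors. After $j$ further steps a rounding error has been multiplied by $U_j(P_S)$, where $U_j$ is the Chebyshev polynomial of the second kind. This has norm at most $j+1$, so $O(\log n)$ bits suffice. The cost is $O(tL)$ rounds and $O(tL\vol(S))=\tO(\sigma^{17}/\eta)$ messages.\qed

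\subsection{Correctness (Proof of Lemma~\ref{lem:correct})}

The choice of sizes is explained by the following identity.

\begin{claim}\label{claim:haldane}
Suppose that each coupon of a hub is marked independently with probability $q>0$. Then the hub is visible with probability exactly $q$. Given that it is visible, $Bq<1/\sigma$ with probability at most $1/\sigma$.
\end{claim}

\begin{proof}
Extend the coupons to an infinite sequence, independent of $B$. Let $J$ be the index of the second marked one. The hub is visible exactly when $B\ge J$. For $j\ge2$,
\[\Pr[J=j,\ B\ge j]=(j-1)q^2(1-q)^{j-2}\cdot\frac1{j-1}=q^2(1-q)^{j-2}.\]
These numbers sum to $q$. If the hub is visible and $Bq<1/\sigma$, then $J<1/(\sigma q)$. The corresponding terms sum to at most $q/\sigma$.
\end{proof}

Consider a stitch from $x$. Condition on the earlier stitches, on $y\notin S$, and on $u$. The batch is independent of all this and of $y$. The measure $\nu_u$ lives outside $S$, so~\eqref{eq:dom} and~\eqref{eq:flat} give $\nu_u(z)\le3\eta\,d(z)$. Since $\rho\bar\nu\ge3L\eta$, we have $\chi(z)\le1$. By reversibility, a coupon from $h$ is marked with probability
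\begin{equation}\label{eq:intensity}
q(h)=\sum_zp_\lambda(h,z)\chi(z)=\frac{L}{\rho\,\bar\nu\,d(h)}\sum_z\nu_u(z)p_\lambda(z,h)
=\frac{L\;\Pr_x[\tau=u,\ X_{u+\lambda}=h]}{\rho\,\bar\nu\,d(h)} .
\end{equation}
By Claim~\ref{claim:haldane} and Poisson thinning, the numbers of visible hubs at the nodes $h$ are independent Poisson variables with means $\rho\,d(h)q(h)$. Given that their total is positive, a uniformly chosen visible hub is at $h$ with probability proportional to this mean. By~\eqref{eq:intensity}, that probability is $\Pr_x[X_{u+\lambda}=h\mid\tau=u]$. If no hub is visible, line~\ref{line:naive} produces the same distribution, because this event is independent of $y$.

Let $\tau^*=\tau+\lambda$ if $\tau\le\lambda$, and $\tau^*=\lambda$ otherwise. This is a stopping time bounded by $2\lambda$. We have shown that the increase of $\ell'$ and the new position of the token have the joint law of $(\tau^*,X_{\tau^*})$. By the strong Markov property, a stitch preserves the expectation of $p_{\ell-\ell'}(x,v)$ for every $v$, where $x$ holds the token. The final naive walk therefore ends at $v$ with probability $p_\ell(s,v)$.

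For the second statement, the exit times $u\le\lambda$ with $\Pr_x[\tau=u]<\sigma^{-5}$ have total probability at most $2/\sigma$. For any other $u$, the number of visible hubs has mean $L$. It is then zero with probability $e^{-L}\le1/n\le1/\sigma$, by Observation~\ref{obs}. Finally, \eqref{eq:intensity} and~\eqref{eq:dom} give $q(h)\le3g_h(x)/\eta$. Given its location, the selected hub is distributed as a hub conditioned to be visible. By Claim~\ref{claim:haldane}, with probability at least $1-1/\sigma$ it has $Bq(h)\ge1/\sigma$, and so $B\,g_h(x)\ge\eta/(3\sigma)$.\qed

\subsection{Analysis of Phase 1 (Proof of Lemma~\ref{lem:phase1})}

The expected number of hubs is at most $2m\rho\ell/\lambda\le n^7$. We discard hubs of size above $B_{\max}$, and there is such a hub with probability at most $n^{-c-2}$. By~\eqref{eq:meanB}, the remaining hubs start $n^{O(1)}$ walks, except with probability $n^{-c-2}$. We discard beacons that survive $\Lambda=O(\lambda L)$ steps. With a large enough constant, there is such a beacon with probability at most $n^{-c-2}$.

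All walks take their $i$th step in the $i$th of $\Lambda$ time slots. For each hub that uses a directed edge in a slot, one message carries the hub's name, batch and size, and the numbers of its coupons and beacons that cross. A walk is identified on that edge by its rank among these. Every node records which incoming rank it assigned to which outgoing edge and rank, so individual walks can be retraced.

The number of hubs that use a directed edge $(v,v')$ in slot $i$ is Poisson. By~\eqref{eq:meanB} and reversibility, its mean is at most
\[\frac\ell\lambda\sum_h\rho\,d(h)\cdot O(\kappa L)\cdot\frac{p_{i-1}(h,v)}{d(v)}=O\Bigl(\frac{\ell\rho\kappa L}\lambda\Bigr).\]
Give each slot $O(L+\ell\rho\kappa L/\lambda)$ rounds and discard whatever does not fit. By the Poisson tail bound, everything fits except with probability $n^{-c-2}$. The number of rounds is $\tO(\lambda+\ell\rho\kappa)$, and the expected number of messages is $\tO(m\ell\rho\kappa)$. Finally $\rho\kappa=\tO(\sigma^{17}\eta)$, which is both $\tO(1/\sigma)$ and $\tO(\sigma^{15}/\sqrt m)$.\qed

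\subsection{Proof of the Climbing Lemma (Lemma~\ref{lem:climb})}

We first schedule an iteration. Then we show that the beacons give accurate information, and finally we bound the number of iterations.

\paragraph{The cost of an iteration} We need a version for edges of the single-walk visits bound of~\cite{DNPT}.

\begin{claim}\label{claim:visits}
For every constant $C$, a walk of $t$ steps from any node crosses no edge more than $O(\sigma L)$ times, with probability at least $1-n^{-C}$.
\end{claim}

\begin{proof}
Fix a directed edge $(v,v')$. Define $\tilde g$ like $g_v$, but with discount $\tilde\gamma=1-1/t$, and let $\Gamma=\max\tilde g$. From any start $x$, the expected number of crossings is $\sum_{u<t}p_u(x,v)/d(v)\le4\Gamma$. For every $x$,
\[\frac{d(x)\tilde g(x)}t+\tilde\gamma\sum_{y\sim x}\bigl(\tilde g(x)-\tilde g(y)\bigr)=\one\{x=v\}.\]
Summing over a superlevel set of $\tilde g$ shows that $\tilde g$ changes by at most $1/\tilde\gamma\le2$ along any edge. So $\tilde g\ge\Gamma/2$ on the ball of radius $\lfloor\Gamma/4\rfloor$ around a maximizer. This ball has volume at least $\min\{\Gamma/4,2m\}$. Since $\sum_xd(x)\tilde g(x)=t\le m^2$, we get $\Gamma=O(\sqrt t)=O(\sigma)$. By Markov's inequality and the strong Markov property, $j\lceil8\Gamma\rceil$ crossings occur with probability at most $2^{-j}$. Take $j=O(L)$ and a union bound over the edges.
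\end{proof}

Backward scouts choose their beacons by descending the tree of $\bar S(\{x\})$ according to subtree sums of the weights. This takes $\tO(t)$ rounds. Each scout then has a path of at most $t$ steps to follow. We use random delays~\cite{LMR}. A scout waits for a uniform number of slots in $\{1,\dots,t\}$ and then takes one step per slot. A slot has $O(L)$ rounds, and a scout that does not fit is dropped.

Apply Claim~\ref{claim:visits} to the forward scouts and to every stretch of at most $t$ steps of the $W=n^{O(1)}$ beacons. Except with probability $O(1/n)$, no scout's path uses an edge more than $O(\sigma L)$ times. Given such paths, the expected number of scouts on an edge in a slot is $\sigma\cdot O(\sigma L)/t=O(L)$. By a Chernoff bound no scout is dropped, except with probability $O(1/n)$. The scouts return by reversing the schedule.

The scouts carry the hub's name and the round in which {\sc Explore}$(Y)$ starts. The name is passed down the forest. If $h\in\bar S(Y)$, it reports to its root, and the token reaches it along a scout's path and a forest path. Otherwise Lemma~\ref{lem:local}(b) computes~\eqref{eq:est} for all $y\in Y$ at once, with $f(z)=\lambda\,|\{i:Z_i=z\}|/(W d(z))$. An iteration thus takes $\tO(t)$ rounds and $\tO(\sigma^{17}/\eta)$ messages. This proves the first statement of the lemma.

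\paragraph{The information in the beacons} Write $g=g_h$, $g_0=g(x_0)$ and $Q=P^t$. By assumption $g_0\ge\eta/(3\sigma B_{\max})=n^{-O(1)}$. Define
\[\Omega=\bigl\{x:\ g(x)\ge g_0,\ h\notin\bar S(\{x\})\bigr\},\qquad
\psi(x)=1-\gamma^t\sum_{y:\,g(y)\le4g(x)}Q(x,y)\frac{g(y)}{g(x)} .\]
Call a beacon \emph{useful for $x$} if a scout that retraces it ends at $h$ or at a node $y$ with $g(y)\ge2g(x)$.

\begin{claim}\label{claim:beacons}
With probability at least $1-1/n$ over the beacons, both of the following hold.
\begin{enumerate}
\item[(i)] For all $Y$ with $|Y|\le\sigma+1$ and $h\notin\bar S(Y)$, and all $y\in Y$, we have $|\hat g^Y(y)-g(y)|\le\epsilon\max\{g(y),g_0\}$.
\item[(ii)] For all $x\in\Omega$, a backward scout from $x$ picks a useful beacon with probability at least $\psi(x)/2-2\epsilon$.
\end{enumerate}
\end{claim}

\begin{proof}
Since $h\notin S(Y)$, the last identity in~\eqref{eq:green} and optional stopping give $g(y)=\sum_zH^Y_y(z)g(z)$. A beacon ends at $z$ with probability $d(z)g(z)/\lambda$, so $\E\,\hat g^Y(y)=g(y)$. By~\eqref{eq:H}, $\hat g^Y(y)$ is a sum of independent terms in $[0,\lambda\eta/W]$. Consider any sum of such terms, and let $\mu\ge g_0$ be an upper bound on its mean. By a Chernoff bound, it deviates from its mean by more than $\epsilon\mu$ with probability at most
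\begin{equation}\label{eq:chernoff}
2\exp\Bigl(-\frac{\epsilon^2g_0W}{3\lambda\eta}\Bigr)\le2\exp\Bigl(-\frac{\epsilon^2\kappa}{9\lambda\sigma}\Bigr)\le2n^{-4\sigma}.
\end{equation}
For (i) we apply this to each of the at most $n^{\sigma+1}$ pairs $(Y,y)$.

For (ii), fix $x\in\Omega$. Consider the random path $\omega=(\omega_0,\dots,\omega_{|\omega|})$ from $x$ to $h$ that has probability
\[\Pr^*[\omega]=\frac{\gamma^{|\omega|}\prod_iP(\omega_i,\omega_{i+1})}{d(h)\,g(x)} .\]
These probabilities sum to one because $g(x)=g_x(h)$. Summing over continuations shows that $\omega$ is a Markov chain that moves from $v$ to $v'$ with probability $\gamma P(v,v')g(v')/g(v)$ and otherwise stops. Consequently
\[\psi(x)=\Pr^*\bigl[\,|\omega|<t\ \text{ or }\ g(\omega_t)>4g(x)\,\bigr]\in[0,1],\]
and $\one\{|\omega|\ge i\}/g(\omega_i)$ is a nonnegative supermartingale. By the maximal inequality, once $g(\omega_t)>4g(x)$, the path later visits a node with $g<2g(x)$ with probability at most $1/2$. Let $\tau$ be the time at which $\omega$ first leaves $S(\{x\})$. We conclude that, with probability at least $\psi(x)/2$, the node $\omega_{\min\{\tau+t,|\omega|\}}$ is $h$ or has $g\ge2g(x)$.

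Now cut $\omega$ at time $\tau$. The first parts that end at $z$ have total discounted probability $H_x(z)$. For a second part $\omega'$ from $z$ to $h$, reversibility gives
\[\frac{\gamma^{|\omega'|}\prod_iP(\omega'_i,\omega'_{i+1})}{d(h)}=\frac{\lambda}{d(z)}\,\Pr[\text{a beacon follows the reverse of }\omega'\text{ and stops}].\]
So the terms of $\hat g^{\{x\}}(x)$ that come from useful beacons have expected sum between $g(x)\psi(x)/2$ and $g(x)$. Except with the probability in~\eqref{eq:chernoff}, their sum is at least $(\psi(x)/2-\epsilon)g(x)$. By (i), the sum of all terms is at most $(1+\epsilon)g(x)$. The ratio is at least $\psi(x)/2-2\epsilon$. The total failure probability is at most $2(n^{\sigma+1}+n)n^{-4\sigma}\le1/n$.
\end{proof}

Fix beacons that satisfy Claim~\ref{claim:beacons}. We compare {\sc Climb} with the following \emph{reference chain}. It launches the same scouts, uses the true ratios $r_j=g(y_j)/g(x)$ in line~\ref{line:accept}, and always accepts a backward scout that ends at $h$. It stops when it leaves $\Omega$. A move to a node other than $h$ never decreases $g$, so the chain stops only at a node $x$ with $h\in\bar S(\{x\})$.

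By (i), while $g(x)\ge g_0$, an estimated ratio differs from the true ratio $r$ by $O(\epsilon\max\{r,1\})$. The two acceptance probabilities are $2$-Lipschitz in $r$ and equal one for $r\ge4$, so they change by $O(\epsilon)$. Since $g_0\ge n^{-O(1)}$, rounding in Lemma~\ref{lem:local} adds $O(\epsilon)$ to these probabilities and to the total variation distance of each scout's choice of beacon. Hence the two processes can be coupled to agree until {\sc Climb} ends, except with probability $O(I\sigma\epsilon+1/n)=O(1/\sigma)$. It remains to show that the reference chain stops in fewer than $I$ iterations, except with probability $O(1/n)$.

\paragraph{The number of iterations} In the reference chain the scouts of an iteration, together with their acceptance decisions, are independent and identically distributed. Call an accepted forward scout with ratio at most $4$ a \emph{step}, and any other accepted scout a \emph{jump}. Following a jump reaches $h$ or multiplies $g$ by at least $3/2$. Since $g_0\le g\le\lambda$, the chain follows only $O(L)$ jumps. For $x\in\Omega$ let
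\[a(x)=\sum_{y:\,g(x)<g(y)\le4g(x)}Q(x,y)\Bigl(\frac{g(y)}{g(x)}-1\Bigr),\qquad
b(x)=\sum_yQ(x,y)\Bigl(1-\frac{g(y)}{g(x)}\Bigr)^+ ,\]
and let $A(x)/6$ be the probability that a given scout is accepted. A scout is a step with probability $a(x)/6$. By (ii), it is a jump with probability at least $\psi(x)/4-\epsilon$. Thus $A\ge a+\frac32\psi-6\epsilon$.

The definition of $\psi$ gives $1-\psi\le\gamma^t(1+a-b)$. Since $\gamma^{-t}\ge1+\sigma^{-2}$, it follows that $a-b\ge\sigma^{-2}-\frac54\psi$. Therefore
\begin{equation}\label{eq:excess}
A(x)\ge b(x)+\frac1{4\sigma^2}\qquad\text{for all }x\in\Omega .
\end{equation}
In electrical terms, more current enters $x$ than leaves it, since some is absorbed at $x$.

Let $\pi(x)=1-(1-A(x)/6)^\sigma$ be the probability that some scout is accepted. Let $U$ be the matrix on $\Omega$ that describes the iterations in which no jump is followed. Its nonzero entries are
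\[U(x,x)=1-\pi(x),\qquad
U(x,y)=\frac{\pi(x)}{A(x)}\,Q(x,y)\Bigl(\frac{g(y)}{g(x)}-1\Bigr)\quad\text{for }g(x)<g(y)\le4g(x).\]
The next claim turns the excess $\Theta(1/\sigma^2)$ in~\eqref{eq:excess} into a decay rate $\Theta(1/\sigma)$. It is the source of the speedup.

\begin{claim}\label{claim:decay}
The row vector $w(x)=d(x)g(x)^2A(x)/\pi(x)$ satisfies $wU\le\bigl(1-\frac1{48\sigma}\bigr)w$ on $\Omega$.
\end{claim}

\begin{proof}
Fix $y\in\Omega$ and let $\Delta(x)=(1-g(x)/g(y))^+$. Its mean under $Q(y,\cdot)$ is $b(y)$. By reversibility and Jensen's inequality,
\begin{align*}
\sum_{x\ne y}w(x)U(x,y)&\le\sum_{x\in V}d(x)Q(x,y)\,g(x)\bigl(g(y)-g(x)\bigr)^+\\
&=d(y)g(y)^2\sum_{x\in V}Q(y,x)\,\Delta(x)\bigl(1-\Delta(x)\bigr)\ \le\ d(y)g(y)^2\,b(y)\bigl(1-b(y)\bigr).
\end{align*}
Adding the diagonal term, and omitting the argument $y$, we get
\[wU\le w\Bigl(1-\pi\cdot\frac{A-b+b^2}{A}\Bigr).\]
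We have $\pi\ge\frac12\min\{1,\sigma A/6\}$. If $\sigma A\le6$, then by~\eqref{eq:excess} the subtracted term is at least $\frac\sigma{12}(A-b)\ge\frac1{48\sigma}$. If $\sigma A>6$, then $\pi\ge1/2$. In this case the fraction is at least $1/2$ when $b\le A/2$, and at least $b^2/A>A/4>1/\sigma$ when $b>A/2$.
\end{proof}

Since $A/6\le\pi\le\sigma A/6$, we have $w(x)\ge6g_0^2/\sigma$ on $\Omega$, and $\sum_xw(x)\le6\sum_xd(x)g(x)^2\le6\lambda^2$. From any $x\in\Omega$, the chain therefore stays in $\Omega$ for $k$ iterations without following a jump with probability
\[\sum_yU^k(x,y)\le\frac{\sum_y(wU^k)(y)}{w(x)}\le\frac{\sigma\lambda^2}{g_0^2}\Bigl(1-\frac1{48\sigma}\Bigr)^k .\]
This is at most $n^{-2}$ for some $k=O(\sigma L)$. Apply the bound at the start and after each of the $O(L)$ jumps. The chain stops within $O(\sigma L^2)$ iterations, except with probability $O(L/n^2)$. Choosing $C_1$ large enough completes the proof.\qed

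\section{A Lower Bound on Messages}

We now prove Theorem~\ref{thm:lower}. The hard graph has two random halves, and a $\Theta(1/\ell)$ fraction of its edges join them. A walk of length $\ell$ ends in the other half with probability close to $1/2$. We show that a fast algorithm with few messages behaves as it would if the halves were not joined at all.

\subsection{The Hard Instances}

Let $N=n/8$, which is even. A \emph{gadget} is a star with a center and three leaves, called \emph{ports}. Take $N$ gadgets and a uniformly random perfect matching $\Pi$ on their $3N$ ports. Its \emph{pairs} form a cubic multigraph $G_0$ on the gadgets. Give each gadget $v$ an independent uniform bit $\phi(v)$. Give each pair $e$ an independent bit $\xi_e$ that equals $1$ with probability $p=C_2/\ell$, where $C_2$ is a large constant. We may assume that $\ell$ exceeds any given constant, since otherwise the theorem is trivial. In particular $p\le1/2$.

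The network $G$ has two copies $(v,0)$ and $(v,1)$ of every gadget, with fixed IDs. For a pair $e=\{a,a'\}$ between gadgets $v$ and $v'$, put
\[\zeta_e=\xi_e\oplus\phi(v)\oplus\phi(v'),\]
and join copy $j$ of $a$ to copy $j\oplus\zeta_e$ of $a'$, for $j=0,1$. The \emph{side} of $(v,j)$ is $j\oplus\phi(v)$. So the two edges of $e$ run between the sides exactly when $\xi_e=1$. The source is a uniformly random center of $G$. We call this the \emph{real model}. The \emph{null model} is the same with all $\xi_e=0$.

An instance is \emph{valid} if $G_0$ is simple and has diameter at most $2\log_2N$, and some cycle of $G_0$ has odd $\xi$-sum. Then some fundamental cycle of a BFS tree has odd sum, so $G$ is connected and has diameter $O(\log n)$. It is thus one of the graphs in the theorem.

The multigraph $G_0$ is simple with probability $e^{-2}+o(1)$~\cite{Bollobas}. Given this, it is a uniform cubic graph and has diameter $(1+o(1))\log_2N$ with probability $1-o(1)$~\cite{BV}. All its fundamental cycles are even with probability at most $(1-p)^{N/2}=o(1)$. So a real instance is valid with probability at least $1/10$.

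\begin{lemma}\label{lem:cross}
For suitable constants, given that the instance is valid, a walk of length $\ell$ ends on the side opposite to the source with probability at least $0.45$.
\end{lemma}

\begin{proof}
Forgetting the copy indices turns the walk into a simple random walk on $G_0$ with each edge subdivided into three. This walk is independent of $\xi$. Let $k$ be the number of pairs that it crosses an odd number of times. Given $\Pi$ and this walk, the side changes with probability $(1-(1-2p)^k)/2$.

Reveal $\Pi$ as the walk proceeds. Some newly revealed pair leads to a gadget seen earlier with probability $O(\ell^2/N)=O(c_0^2)$. Until that happens, the walk is a walk on the subdivided infinite cubic tree, which has positive speed. So $k\ge c_1\ell$ with probability at least $0.999$, for an absolute constant $c_1>0$. Given the conditions that validity places on $G_0$, this probability is at least $0.99$. For large $C_2$ we have $(1-2p)^{c_1\ell}\le0.02$. The remaining condition of validity fails with probability $o(1)$, and the lemma follows.
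\end{proof}

An algorithm with error $1/4$ therefore has its outcome on the opposite side with probability at least $0.2$, given validity.

\subsection{Simulating the Algorithm}

We simulate the algorithm while revealing only $O(M)$ pairs. We may assume $M\ge1$. The following definitions depend only on the algorithm's random bits, private and shared, which are independent of the instance.

A non-source node with a given set of neighbor IDs is \emph{eager} if it sends or outputs something within $T$ rounds when it receives nothing. In any run, an eager node sends, receives or outputs. Call a gadget eager if a copy of its center is. Call two ports in different gadgets an \emph{eager pair} if some copy of one is eager when joined to some copy of the other. A port is \emph{heavy} if it is in more than $N/100$ eager pairs. Let $\mathcal R$ consist of the eager pairs that contain no heavy port, together with all pairs of ports in the same gadget. Every port is in at most $N/50$ pairs of $\mathcal R$.

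Given validity, two specified ports in different gadgets are matched with probability $1/(3N-3)$, by symmetry, and their bit $\zeta$ is uniform. So each eager pair produces an eager node with probability at least $1/(6N)$. The expected number of eager nodes is at most $2M$. Hence the expected number of eager pairs is at most $12NM$. It follows that the expected numbers of heavy ports, of eager gadgets, and (given validity) of pairs in $\Pi\cap\mathcal R$ are all $O(M)$.

To \emph{reveal} a pair $e$ is to learn its two ports and $\zeta_e$. The simulation has two stages.
\begin{enumerate}
\item Reveal $\Pi\cap\mathcal R$. \emph{Touch} the gadgets of these pairs, the eager gadgets, the gadgets with a heavy port, and the gadget of the source.
\item Reveal the pair at every heavy port. Then run the algorithm for $T$ rounds. When a copy of a port with an unrevealed pair receives a message, reveal that pair. Each reveal touches the gadget at the other end. It is a \emph{collision} if that gadget was touched already.
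\end{enumerate}
An unrevealed pair has no heavy port and is not in $\mathcal R$, so it is not eager. The copies of its ports are therefore silent, and the simulation is faithful in both models.

We abort once more than $K=C_3M$ gadgets are touched. For a large constant $C_3$, Markov's inequality shows that this has probability at most $0.1$ given validity. Therefore, in the real model,
\begin{equation}\label{eq:must}
\Pr[\text{no abort, and the outcome is on the opposite side}]\ge0.01 .
\end{equation}
We may assume that $K\le N/100$, since otherwise $M=\Omega(n)$ and the theorem holds.

Consider the multigraph of revealed pairs on the touched gadgets. If the simulation does not abort and its outcome is a node, add a virtual edge from that node's gadget to the source's gadget. The \emph{core} is the set of revealed pairs that lie on a cycle of the resulting multigraph. Let $\mathcal S$ be the event that $\Pi\cap\mathcal R$ contains no path of $\lceil\log_2N\rceil$ pairs.

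\begin{lemma}\label{lem:core}
In the null model, $\Pr[\mathcal S]=1-o(1)$ and
$\E\bigl[\,|\mathrm{core}|\cdot\one_{\mathcal S}\bigr]=O\bigl((T+\log n)(1+M^2/n)\bigr)$.
\end{lemma}

\begin{proof}
Any $j\le N$ specified pairs all belong to $\Pi$ with probability at most $N^{-j}$. There are at most $3N(N/25)^j$ potential paths and $6N(N/25)^{j-1}$ potential cycles made of $j$ pairs of $\mathcal R$. So $\Pr[\mathcal S]=1-o(1)$, and $\Pi\cap\mathcal R$ has $O(1)$ cycles in expectation.

At any moment of Stage~2, the unrevealed part of $\Pi$ is uniform among the perfect matchings of the remaining ports that avoid $\mathcal R$. Fix two remaining ports $a$ and $a'$. In a matching that contains $aa'$, we may replace $aa'$ and another pair $zz'$ by $az$ and $a'z'$. At least $3N-3K-2-2N/50\ge N$ ordered choices of $(z,z')$ avoid $\mathcal R$, and the new matching determines the old one. So $a$ is matched to $a'$ with probability at most $1/N$. Each of the at most $3K$ reveals of Stage~2 is thus a collision with probability at most $3K/N$. The expected number of collisions is $O(M^2/n)$.

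Without the collisions, the revealed multigraph consists of $\Pi\cap\mathcal R$ and trees hanging from the gadgets touched in Stage~1. A pair revealed in round $i$ starts at a gadget that was touched before round $i$. So these trees have depth at most $T+1$. On $\mathcal S$, a spanning forest of this multigraph has diameter $\Delta=O(T+\log n)$.

Let $e$ be the number of edges outside the forest, including the collisions and the virtual edge. We have shown that $\E\,e=O(1+M^2/n)$. A forest edge in the core lies on a forest path between two of the at most $2e$ endpoints of those edges. Within each tree, all such paths are covered by the paths from one fixed endpoint to the others. Hence $|\mathrm{core}|\le e+2e\Delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We couple the two simulations. Give them the same $\Pi$, the same source and the same random bits, and reveal pairs one at a time. Suppose that a pair joins two components of the multigraph revealed so far. Flipping $\phi$ on one of them shows that its bit $\zeta$ is uniform, given $\Pi$, $\xi$ and the history. We use the same fresh bit in both models. If the pair instead closes a cycle, its bit is determined, because the $\zeta$-sum around the cycle equals the $\xi$-sum.

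Under this coupling, the null transcript is independent of the bits $\xi$ of the real model. Suppose that $\xi$ vanishes on the null core. Then, by induction on the reveals, the two transcripts are equal. If a revealed path joins the gadgets of the source and the outcome, that path lies in the core. Its $\zeta$-sum then determines, in the same way in both models, whether the outcome is on the source's side.

Call a null transcript \emph{bad} if it does not abort, its outcome is a node, and either no such path exists or the outcome is on the opposite side. We have shown that the event in~\eqref{eq:must} requires the null transcript to be bad or $\xi$ to be nonzero on the null core.

Given a bad transcript, the null outcome is on the opposite side with probability at least $1/2$. Indeed, if there is no path, we can flip $\phi$ on the outcome's component without changing the transcript. But in the null model no edge joins the two sides. Given $\Pi$, $\phi$, the random bits and the side of the source, the run on the other side is fixed, while the source is uniform among $N$ centers. So the other side produces exactly one output, equal to the source's ID, with probability at most $1/N$. The null transcript is therefore bad with probability at most $2/N$.

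Combining this with~\eqref{eq:must} and Lemma~\ref{lem:core} gives
\[0.01\le\frac2N+o(1)+\frac{C_2}\ell\cdot O\bigl((T+\log n)(1+M^2/n)\bigr).\]
Since $m=9n/8$, the theorem follows.\qed

\section{Concluding Remarks}

For walks of subpolynomial length, we have shown that the worst-case message cost of a speedup is $m^{1/2+o(1)}$, from a large constant speedup up to $\ell^{1/5}/\operatorname{polylog}n$. Several questions remain.

The first is the dependence on $\ell$. For $\tO(\ell/\sigma)$ rounds, in the range where both bounds apply, we have roughly $\sqrt{m\sigma}$ from below and $\sqrt m\,\ell\,\sigma^{16}$ from above. The factor $\ell$ arises because every stitch has its own exploration and its own batch of hubs.

The second is whether $\tO(\sqrt{\ell D})$ rounds are possible with $\sqrt m\cdot\mathrm{poly}(\ell,\log n)$ messages. Our hubs send their walks at the naive speed, and it is not clear how to accelerate so many walks within this budget.

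Finally, our lower bound uses sparse graphs, so it does not rule out $\sqrt n\cdot\mathrm{poly}(\ell,\log n)$ messages on dense ones. It would also be useful to remove the error $n^{-c}$, and to let every node on the walk learn its position.

\end{document}
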